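# Non-convex stochastic compositional optimization with heavy-tailed Jacobians: conservative clipping and the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic compositional methods sample both the values and the Jacobians of an inner map. When the Jacobian noise has only a $p$th moment, the known first-order rate $\epsilon^{-(3p-2)/(p-1)}$ blows up as $p\to1$. We ask whether lighter-tailed values can repair the Jacobians, and at what price in the dimension $d$. Our main tool is a conservative form of gradient clipping. It uses polylogarithmically many values of a sample to select points whose clipped gradients add up to the gradient of a surrogate with small bias. With bounded value noise, the resulting method finds an $\epsilon$-stationary point from $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-6})$ values and $\mathcal O(\epsilon^{-4})$ Jacobians for every $p\in[1,2]$, including $p=1$. We treat all moment orders of the values and prove a lower bound for arbitrary randomized algorithms. The two bounds determine the optimal power of $d$ at $p=1$, and the critical dimension above which values no longer reduce the total cost.

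**Keywords:** Heavy-tailed noise, stochastic compositional optimization, gradient clipping, Lipschitz truncation, lower bounds

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\Psi(x):=F(G(x)),\qquad F(y)=\mathbb E[f(y;\xi)],\quad G(x)=\mathbb E[g(x;\phi)]\in\mathbb R^q.\tag{P}$$

An algorithm sees samples $g(x;\phi)$, $\nabla g(x;\phi)$ and $\nabla f(y;\xi)$. At all points their errors satisfy

$$\|g(x;\phi)-G(x)\|_{L^r}\le V_g,\quad \|\nabla g(x;\phi)-\nabla G(x)\|_{L^p}\le V_J,\quad \|\nabla f(y;\xi)-\nabla F(y)\|_{L^2}\le V_f.\tag{1}$$

We write $p'=p/(p-1)$ and $r'=r/(r-1)$, with $1'=\infty$ and $\infty'=1$.

Han, Wang, Xu and Zhang [9] analyze (P) with one moment order for all oracles. Their methods use values to estimate $G$ and Jacobians to estimate $\nabla G$. But one oracle is the derivative of the other, and its tails can be much heavier.

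**Example 1.1 (Stiff threshold events).** Let each coordinate of $g$ be the logistic function of $S(\langle z,x\rangle-\zeta)$. Here $z$ is a random unit vector, $\zeta\sim N(0,1)$, and the stiffness satisfies $\mathbb P(S>t)=t^{-\gamma}$ for $t\ge1$, with $\gamma\in(0,1)$. These variables are independent. The values are bounded, and $G$ is smooth because it is a Gaussian convolution. At $x=0$, however, $\mathbb E\|\nabla g\|^p$ has order $\mathbb E S^{p-1}$, which is finite only for $p<1+\gamma$.

One could discard the Jacobians and differentiate the values by Gaussian smoothing. For $r\ge2$, the standard variance calculation then gives $\mathcal O(d^2\epsilon^{-6})$ queries. We ask whether the two oracles can do better together than these separate uses suggest: *can the values repair the Jacobians, and up to what dimension?*

### 1.1 Related work

The methods NSCG-M and NSCG-S of [9] need $\mathcal O(\epsilon^{-2-p'})$ and $\mathcal O(\epsilon^{-1-p'})$ samples. The second bound depends polynomially on a mean-smoothness constant. Both agree with single-level rates and with dimension-free lower bounds for gradient oracles [8, 10, 19]. Chayti and Fakhouri [5] allow different moment orders for values and Jacobians, but their rates are never better than the Jacobian order permits. Value-only methods under heavy tails are studied in [7, 15]. Suh et al. [18] interpolate between zeroth-order and first-order estimators for stiff simulators.

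The closest idea to ours is due to Jin, Liu, Ge and Jordan [12]. They optimize a smooth function through a given, uniformly close surrogate, using Gaussian smoothing to turn value error into gradient error. We use the same conversion, and our lower bound shares their device of hiding a direction in a thin slab. Our task is to construct a surrogate whose gradient is cheap and has small variance.

The surrogate is a randomized analogue of the Lipschitz truncation of Sobolev functions [1]. Local correction of Lipschitz properties also appears in [11, 14]. Splitting and Russian roulette are classical Monte Carlo techniques [13], and sampling by gradient norm appears in [20]. The lower bound builds on the chains, random rotations and Bernoulli masks of [2, 4].

### 1.2 Challenges

- Clipped gradients need not form a gradient field [17]. Their bias at threshold $\lambda$ can have order $\lambda^{1-p}$, which does not decay at $p=1$.
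- A sample may carry its gradient on very thin sets. These must be found with few queries, and the sets that are missed must have little net effect.

### 1.3 Contributions

Define

$$n:=\min\left\{\left(\sqrt d/\epsilon^2\right)^{r'},\ \epsilon^{-p'}\right\}.\tag{2}$$

We construct a clipping scheme with the usual second moment $\tilde{\mathcal O}(\lambda^{2-p})$. Its error is a perturbation of the *objective* that decays as $\lambda^{-p}$. This gives a method using $\tilde{\mathcal O}(\epsilon^{-4}n^{2/p-1})$ values and, in every dimension, only $\mathcal O(\epsilon^{-4})$ Jacobians (Theorem 1). The smoothness of individual samples enters only through a logarithm.

We also prove that $\tilde\Omega(\epsilon^{-2}n)$ queries are necessary (Theorem 2). At $p=1$, the optimal dependence on the dimension is therefore $d^{r'/2}$. This is $\sqrt d$ for bounded noise in the values and $d$ for finite variance. For $p'>3r'$, the rate of NSCG-M can be improved exactly when $d$ is below $\epsilon^{4-2p'/r'}$, up to logarithms. Below that dimension our bounds differ by a factor of at most $\tilde{\mathcal O}(\epsilon^{-2})$, and we do not close this gap.

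**Table 1:** Inner queries for finding an $\epsilon$-stationary point, omitting logarithms.

| Result | Conditions | Values | Jacobians |
|---|---|---|---|
| NSCG-M [9] | $p>1$ | $\epsilon^{-2-p'}$ | $\epsilon^{-2-p'}$ |
| NSCG-S [9] | $p>1$, mean smoothness $\mathcal O(1)$ | $\epsilon^{-1-p'}$ | $\epsilon^{-1-p'}$ |
| Gaussian smoothing | $r\ge2$ | $d^2\epsilon^{-6}$ | none |
| **Theorem 1** | $p\ge1$, $r=\infty$ | $\sqrt d\,\epsilon^{-6}$ | $\epsilon^{-4}$ |
| **Theorem 1** | general $p,r$ | $\epsilon^{-4}n^{2/p-1}$ | $\epsilon^{-4}$ |

### 1.4 Notations and organization

Norms are Euclidean for vectors and operator norms for matrices. For an interval $I$, $|I|$ is its length and $\mathrm{clip}_I$ is the projection onto it. Constants $c,C>0$ may depend on the parameters in Section 2, but not on $p,d,q,\Lambda,\epsilon$. A tilde hides powers of $\log(d\Lambda/\epsilon)$.

Section 2 states the assumptions, and Section 3 reduces (P) to a scalar estimation problem. Section 4 solves that problem. Section 5 proves the lower bound, and Section 6 concludes.

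## 2 Preliminaries

**Assumption 1.** $\Psi(0)-\inf\Psi\le\Delta$.

**Assumption 2.** The maps $F,\nabla F,G,\nabla G$ are Lipschitz with constants $\ell_F,L_F,\ell_G,L_G$.

**Assumption 3.** The three oracles are unbiased, and $\nabla g(\cdot;\phi)$ is the Jacobian of $g(\cdot;\phi)$. Condition (1) holds with $p\in[1,2]$, $r\in[p,\infty]$ and $r>1$.

**Assumption 4.** Each $\nabla g(\cdot;\phi)$ is $L_\phi$-Lipschitz, where $\mathbb EL_\phi^\theta\le\Lambda^\theta$ for some $\theta>0$ and $\Lambda\ge1$.

All these parameters are positive and known. In Example 1.1, Assumption 4 holds for any $\theta<\gamma/2$. We give the outer oracle finite variance to isolate the inner map. With only an $s$th moment, $1<s<2$, the outer batch below would have size $\epsilon^{-s'}$, and nothing else would change.

An algorithm may draw independent samples $\phi$ and query each at several adaptively chosen points. It learns about $\phi$ only through these queries, and every query is counted. The goal is an *$\epsilon$-stationary point*, meaning an output with $\mathbb E\|\nabla\Psi(\hat x)\|\le\epsilon$.

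## 3 Algorithm framework

We keep the normalized update of [9] and change how the direction is estimated.

**Algorithm 1.** Set $x_1=0$ and $T=\lceil\epsilon^{-2}\rceil$. For $t=1,\dots,T$:

1. Let $g_t$ be the mean of $\lceil\epsilon^{-\max\{2,r'\}}\rceil$ fresh values at $x_t$.
2. Let $\nabla f_t$ be the mean of $\lceil\epsilon^{-2}\rceil$ fresh outer gradients at $g_t$, projected onto the ball of radius $\ell_F$.
3. Put $h_t(x;\phi)=\langle\nabla f_t,g(x;\phi)-g_t\rangle$ and $H_t=\mathbb E_\phi h_t$. Compute an estimate $\widehat\nabla_t$ of $\nabla H_t(x_t)$ from fresh samples.
4. Set $x_{t+1}=x_t-\epsilon\widehat\nabla_t/\|\widehat\nabla_t\|$, with $0/0=0$.

Return a uniformly random $\hat x\in\{x_1,\dots,x_T\}$.

We will use the von Bahr–Esseen inequality [10, Lemma 10]: independent centered random vectors satisfy

$$\mathbb E\Big\|\sum_iM_i\Big\|^s\le2\sum_i\mathbb E\|M_i\|^s,\qquad s\in(1,2].\tag{3}$$

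**Lemma 1.** *Suppose Assumptions 1–3 hold. Suppose also that, whenever $\|g_t-G(x_t)\|\le1$,*

$$\mathbb E\big[\min\{\|\widehat\nabla_t-\nabla H_t(x_t)\|,1\}\mid x_t,g_t,\nabla f_t\big]\le C\epsilon.\tag{4}$$

*Then $\mathbb E\|\nabla\Psi(\hat x)\|\le C\epsilon$.*

*Proof.* By (3), $\mathbb E\|g_t-G(x_t)\|\le2V_g\epsilon$. So the condition on $g_t$ fails with probability at most $C\epsilon$, and $\mathbb E\|\nabla f_t-\nabla F(G(x_t))\|\le C\epsilon$. Since $\nabla H_t(x_t)=\nabla G(x_t)^\top\nabla f_t$, the quantity
$$e_t=\min\{\|\widehat\nabla_t-\nabla\Psi(x_t)\|,\ell_F\ell_G\}$$
has mean at most $C\epsilon$.

The gradient $\nabla\Psi$ is bounded by $\ell_F\ell_G$ and is $L$-Lipschitz with $L=\ell_G^2L_F+\ell_FL_G$. The usual estimate for a normalized step [6] therefore gives
$$\Psi(x_{t+1})-\Psi(x_t)\le-\epsilon\|\nabla\Psi(x_t)\|+2\epsilon e_t+L\epsilon^2/2.$$
Sum over $t$ and divide by $\epsilon T$. □

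## 4 Conservative clipping

This section constructs an estimate satisfying (4). We need the following standard Gaussian facts [3, 16].

**Lemma 2.** *Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $s>0$.*

*(a) For $h\in C^1$ and $p\in[1,2]$, $\mathbb E|h(x+sZ)-h(x+sZ')|^p\le(2s)^p\,\mathbb E\|\nabla h(x+sZ)\|^p$.*

*(b) If $u$ is locally Lipschitz and $\nabla u$ has polynomial growth, then $\mathbb E\nabla u(x+sZ)=\mathbb E[Zu(x+sZ)]/s$. For every scalar random variable $Y$ and constant $y$, $\|\mathbb E[ZY]\|\le\|Y-y\|_{L^2}$.*

*(c) The fourth central moment of $\|Z\|$ is bounded by an absolute constant.*

### 4.1 The surrogate

A function is an integral of the indicators of its level sets. We evaluate each level at its own randomly displaced point, so that levels $\tau$ apart are displaced by about $\tau/\lambda$ relative to each other. This spreads a cliff into a slope of order $\lambda$. We also let neighboring ranges of levels overlap slightly, which will allow almost all of them to be skipped.

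Throughout Sections 4.1 and 4.2, $h$ is a random $C^1$ function with integrable values and $\mathbb E\|\nabla h(y)\|^p\le V^p$ for all $y$. Fix $A,\Gamma>0$, $\lambda\ge V$ and an integer $k\ge1$. Put
$$\tau_j=4A\,2^{-j},\qquad s_j=\tau_j/\lambda,\qquad\delta=1/(8k^2),$$
and assume $\Gamma s_kd\le V$. We call $h$ *$\Gamma$-smooth* if $\nabla h$ is almost surely $\Gamma$-Lipschitz. This is assumed only where stated.

**The tree.** Each node carries an interval, which we also use as its name. The root has depth $0$ and carries $[-2A,2A]$. For a node $I$ of depth $j<k$, put $I^+=I+[-\delta\tau_j,\delta\tau_j]$. Its children are the pieces of positive length into which the grid $\tau_{j+1}\mathbb Z$ cuts $I^+$. Thus $|I|\le\tau_j$, and $I$ has at most four children. Leaves have depth $k$ and are denoted by $K$.

**Positions.** The root has position $x$. A depth-$j$ child $J$ of $I$ has position $X_J=X_I+s_jZ_J$. A leaf $K$ with parent $I$ also has two probes $X_K^{(i)}=X_I+s_kZ_K^{(i)}$. All the $Z$'s are independent standard Gaussians. Define
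$$N_K=\frac1{s_k}\sum_{i=1}^2\Big(|h(X_K^{(i)})-h(X_K)|+\Gamma\|X_K^{(i)}-X_K\|^2\Big),\qquad w_K=\min\{1,\lambda/N_K\}.$$
The number $N_K$ is a proxy for $\|\nabla h(X_K)\|$ computed from values, and $w_K$ is a clipping factor.

**Node values.** Let $U$ be uniform on $[-A,A]$ and independent of everything else. For leaves and internal nodes respectively, set
$$u_K=\mathrm{clip}_K\big(\min K+w_K(h(X_K)+U-\min K)\big),$$
$$u_I=\mathrm{clip}_I(S_I),\qquad S_I=\min I^++\sum_{J\text{ child of }I}(u_J-\min J).$$
The surrogate $u(x)$ is the value of the root.

Both $S_I$ and $u_I$ are nondecreasing and $1$-Lipschitz in each leaf value. If the leaves below $I$ are assigned the values $\mathrm{clip}_K(y)$ for a common $y$, induction gives $S_I=\mathrm{clip}_{I^+}(y)$ and $u_I=\mathrm{clip}_I(y)$.

A leaf is *active* if $u_K$ is interior to $K$. Let $\mathcal A$ be the set of active leaves all of whose ancestors $I$ have $S_I$ interior to $I$. The conservative clipped gradient is
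$$D(x)=\sum_{K\in\mathcal A}w_K\nabla h(X_K).$$

**Lemma 3.** *Let $I$ have depth $j$. Its descendants of depth $i$ number at most $3k2^{i-j}$, have total length at most $2\tau_j$, and lie in one interval of length $2\tau_j$.*

*Proof.* Let $m_i$ be their number and $l_i$ their total length. A grid of mesh $\tau$ cuts an interval of length $l$ into at most $2+l/\tau$ pieces. Hence
$$l_{i+1}=l_i+2\delta m_i\tau_i,\qquad m_{i+1}\tau_{i+1}\le m_i\tau_i+l_{i+1}.$$
Induction gives $l_i\le(1+6\delta k^2)\tau_j\le2\tau_j$ and $m_i\tau_i\le(1+2(i-j))\tau_j\le3k\tau_j$. The enlargements add at most $2\delta\tau_j$ on each side of $I$. □

Let $c_I=\mathbb E[h(X_K)\mid h,X_I]$, where $K$ is any leaf below or equal to $I$.

**Lemma 4.** *Let $I$ have depth $j$, with a child $J$ and a leaf $K$ below it. Then*

$$\|h(X_K)-c_I\|_{L^p}\le2s_jV,\qquad\|c_J-c_I\|_{L^p}\le2s_jV,\qquad\|N_K\|_{L^p}\le CV.\tag{5}$$

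*Let $Y_K\ge0$ and $y_K$ be functions of $h$, the positions and the probes. Then*

$$\mathbb E\sum_{K\text{ active}}w_KY_K\le4\max_K\mathbb EY_K,\tag{6}$$

$$\mathbb E\sum_K|u_K-\mathrm{clip}_K(y_K+U)|\le C\tau_k(V/\lambda)^p+4\max_K\mathbb E|y_K-h(X_K)|.\tag{7}$$

*If $h$ is $\Gamma$-smooth, then also*

$$\mathbb E\big[\|\nabla h(X_K)\|/N_K\mid h,X_K\big]\le2.\tag{8}$$

*Proof.* Bounds (5) follow from Lemma 2(a) and Jensen's inequality, using $\sum_{i>j}s_i^2\le s_j^2$ and $\Gamma s_kd\le V$.

Integrating over $U$ alone gives
$$\mathbb P_U(K\text{ active})\le\frac{|K|}{2Aw_K},\qquad\mathbb E_U|\mathrm{clip}_K(y+U)-\mathrm{clip}_K(y'+U)|\le\frac{|K|}{2A}|y-y'|,$$
$$\mathbb E_U|u_K-\mathrm{clip}_K(h(X_K)+U)|\le\frac{|K|^2}{2A}\Big(\frac1{w_K}-1\Big)\le\frac{|K|}{2A}\tau_k\Big(\frac{N_K}\lambda\Big)^p.$$
By Lemma 3, $\sum_K|K|\le8A$. This proves (6) and (7).

For (8), let $e$ be the direction of $\nabla h(X_K)$. Taylor's formula gives
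$$N_K\ge\|\nabla h(X_K)\|\sum_{i=1}^2|\langle e,Z_K^{(i)}-Z_K\rangle|.$$
Given $h$ and the positions, the two inner products form a planar vector with density at most $1/(2\pi)$. The reciprocal of its norm thus has mean at most $2$. □

### 4.2 Bias, variance and cost

Let $W\sim N(0,\sum_{j=1}^ks_j^2I_d)$ be independent of $h$. Every leaf position has the law of $x+W$.

**Lemma 5 (bias).** *For every $x$,*
$$|\mathbb Eu(x)-\mathbb Eh(x+W)|\le Ck^2A(V/\lambda)^p+\mathbb E\big(|h(x+W)|-A/2\big)_+.$$

*Proof.* We truncate the increments along each branch and show that the tree preserves the mean of the truncated data. Put $\tilde c_{\rm root}=c_{\rm root}$. For a depth-$j$ child $J$ of $I$, put
$$\tilde c_J=\tilde c_I+\mathrm{clip}_{[-\delta\tau_j/2,\,\delta\tau_j/2]}(c_J-c_I).$$
Since $(|y|-t)_+\le t^{1-p}|y|^p$, (5) gives

$$\mathbb E|\tilde c_K-h(X_K)|\le\sum_{j=1}^k(\delta\tau_j/2)^{1-p}(4s_jV)^p\le Ck^2A(V/\lambda)^p.\tag{9}$$

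Let $\tilde u_I$ and $\tilde S_I$ be computed from the leaf values $\mathrm{clip}_K(\tilde c_K+U)$. By (7) and (9), $\mathbb E|u-\tilde u_{\rm root}|\le Ck^2A(V/\lambda)^p$.

Condition on $h$ and $U$, and call $(X_I,\tilde c_I)$ the *state* of $I$. We claim that, given its state, a depth-$j$ node has $\tilde u_I$ distributed as $\mathrm{clip}_I(\omega)$, where:

- the law of $\omega$ depends on $j$ and the state, but not on the interval;
- $|\omega-\tilde c_I-U|\le\delta\tau_j/2$;
- $\mathbb E\omega=U+\mathbb E[\tilde c_K\mid\text{state of }I]$ for any leaf $K$ below or equal to $I$.

At a leaf, take $\omega=\tilde c_K+U$. Suppose the claim holds at depth $j+1$. For every cell $Q$ of the grid $\tau_{j+1}\mathbb Z$, independently draw a child state and then its variable $\omega_Q$. These variables are identically distributed. They all lie in
$$[\alpha,\beta]=\tilde c_I+U+[-\delta\tau_j/2,\delta\tau_j/2].$$
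Let $Q(y)$ be the cell containing $y$, and define
$$\omega=\alpha+\int_\alpha^\beta\mathbf 1\{\omega_{Q(y)}>y\}\,dy.$$
The law of $\omega_Q$ does not depend on $Q$, so $\mathbb E\omega=\mathbb E\omega_Q$. Thus $\omega$ has the three listed properties.

The children of $I$ lie in distinct cells. Hence $\tilde S_I$ has the law of
$$\min I^++\int_{I^+}\mathbf 1\{\omega_{Q(y)}>y\}\,dy.$$
If $[\alpha,\beta]$ meets $I$, it is contained in $I^+$, and this expression equals $\omega$. Otherwise the expression and $\omega$ lie on the same side of $I$. Their projections onto $I$ agree in both cases, which proves the claim.

At the root, $|\omega|\le|c_{\rm root}|+3A/2$. By Jensen's inequality, the last projection changes the mean by at most $\mathbb E(|h(x+W)|-A/2)_+$. Since $\mathbb EU=0$, another use of (9) completes the proof. □

**Lemma 6 (variance).** *If $h$ is $\Gamma$-smooth, then for almost every $x$,*
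$$\mathbb E\|\nabla u(x)\|^2\le Ck\lambda^{2-p}V^p,\qquad\mathbb E\|\nabla u(x)-D(x)\|\le C\Gamma s_k\sqrt d.$$

*Proof.* With the random draws fixed, all node values are locally Lipschitz in $x$. Almost everywhere,
$$\nabla u_I=\mathbf 1\{S_I\in\operatorname{int}I\}\sum_{J\text{ child of }I}\nabla u_J,$$
so $\nabla u=\sum_{K\in\mathcal A}\nabla u_K$.

*Leaves.* On an active leaf, $0<h(X_K)+U-\min K<|K|/w_K$. Also $\|\nabla w_K\|\le w_K^2\|\nabla N_K\|/\lambda$. Therefore
$$\|\nabla u_K-w_K\nabla h(X_K)\|\le w_KR_K,\qquad R_K=\Gamma\sum_i\|X_K^{(i)}-X_K\|.$$
Here $\|R_K\|_{L^2}\le3\Gamma s_k\sqrt d\le3V$, so (6) gives the second assertion. Using (6), the inequality $w_K\le(\lambda/N_K)^{2-p}$, and (8) with Jensen's inequality, we also get

$$\sum_K\mathbb E\|\nabla u_K\|^2\le8\max_K\mathbb E\big[w_K\|\nabla h(X_K)\|^2+R_K^2\big]\le C\lambda^{2-p}V^p.\tag{10}$$

*Internal nodes.* Given $(h,U,X_I)$, the gradients of the children of $I$ are independent. Denote their conditional means by $\mu_J$. As there are at most four children,

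$$\mathbb E\|\nabla u_I\|^2\le\sum_J\mathbb E\|\nabla u_J\|^2+4\sum_J\mathbb E\|\mu_J\|^2.\tag{11}$$

For a depth-$j$ child $J$ of $I$, put $b_J=|u_J-\mathrm{clip}_J(c_I+U)|\le\tau_j$. Lemma 2(b) gives $\mathbb E\|\mu_J\|^2\le3\,\mathbb Eb_J^2/s_j^2$. The factor $3$ covers leaves, where we integrate by parts in the position and in both probes.

Fix $j$ and $t\ge0$. For each leaf $K$, let $I$ be its ancestor of depth $j-1$, and put
$$y_K=c_I+\mathrm{clip}_{[-t,t]}(h(X_K)-c_I).$$
By monotonicity, the leaf values $\mathrm{clip}_K(y_K+U)$ would give each depth-$j$ node $J$ a value within $t$ of $\mathrm{clip}_J(c_I+U)$. Let $Y$ have the common law of $h(X_K)-c_I$. Then (7) yields
$$\sum_{J\text{ of depth }j}\mathbb E(b_J-t)_+\le C\tau_k(V/\lambda)^p+4\,\mathbb E(|Y|-t)_+.$$
Integrate over $t\in[0,\tau_j]$, and use $\min\{Y^2,\tau_j|Y|\}\le\tau_j^{2-p}|Y|^p$ and (5). This gives $\sum_J\mathbb Eb_J^2\le C\tau_j^2(V/\lambda)^p$.

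So the terms $\mathbb E\|\mu_J\|^2$ at each depth sum to at most $C\lambda^{2-p}V^p$. Iterating (11) and applying (10) proves the first assertion. □

**Lemma 7 (cost).** *There is a procedure that uses at most $Ck^8$ values of $h$ in expectation and returns a set of active leaves with their $N_K$. This set equals $\mathcal A$ with probability at least $1-2^{-k}$.*

*Proof.* Start at the root. At a visited leaf, compute $u_K$ from three values. At a visited internal node $I$, draw $M=64k^3$ independent test leaves below it, with probabilities proportional to their lengths, and evaluate them.

- If every test has $u_K=\max K$, declare $u_I=\max I$.
- If every test has $u_K=\min K$, declare $u_I=\min I$.
- Otherwise *expand* $I$: visit its children and compute $u_I$ from them.

Return the visited active leaves whose ancestors all have interior computed values.

*Correctness.* Suppose $I$ has depth $j$ and $S_I<\max I$. Raising all its leaves to their maxima would give $S_I=\max I^+$. Hence $\sum_K(\max K-u_K)>\delta\tau_j$. By Lemma 3, each test finds a leaf below its maximum with probability at least $\delta/2$. The case $S_I>\min I$ is symmetric.

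There are at most $3k2^k$ internal nodes. So, except with probability $6k2^ke^{-\delta M/2}\le2^{-k}$, every declaration is correct. No member of $\mathcal A$ then lies below a declared node, and the returned set is $\mathcal A$.

*Cost.* Draw the tests of all nodes in advance. Expanding $I$ requires tests $K,K'$ with
$$h(X_K)+U<\max K+s_kN_K,\qquad h(X_{K'})+U>\min K'.$$
By Lemma 3, this confines $U$ to an interval of length at most
$$2\tau_j+\sum_{\text{tests }K}\big(2|h(X_K)-c_I|+s_kN_K\big).$$
By (5) and $\lambda\ge V$, this length has mean at most $CM\tau_j$. So $I$ is expanded with probability at most $CM2^{-j}$. Lemma 3 then bounds the expected number of visited nodes by $Ck^2M$. Each costs at most $3M$ values. □

### 4.3 The method and its complexity

To save Jacobians, we query each returned leaf independently with probability $\pi_K=\min\{1,w_KN_K/\kappa\}$, for a parameter $\kappa>0$. Put
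$$\widehat D(x)=\sum_{K\text{ queried}}\frac{w_K}{\pi_K}\nabla h(X_K).$$
By (5) and (6), this takes at most $CV/\kappa$ gradients in expectation. When the sampling is applied to $\mathcal A$, the conditional mean of $\widehat D$ is $D$. If $h$ is also $\Gamma$-smooth, (6) and (8) give

$$\mathbb E\|\widehat D-D\|^2\le\kappa\,\mathbb E\sum_{K\text{ active}}w_K\frac{\|\nabla h(X_K)\|^2}{N_K}\le8\kappa V.\tag{12}$$

We now specify Step 3 of Algorithm 1. With $n$ as in (2) and $C_0$ a sufficiently large constant, set
$$V=\ell_F(\ell_G+V_J),\qquad k=\lceil C_0\log(2d\Lambda/\epsilon)\rceil,\qquad\Gamma=\ell_F\Lambda2^{k/2},$$
$$B=\lceil k^3\epsilon^{-2}n^{2/p-1}\rceil,\qquad\kappa=B\epsilon^2,\qquad\sigma=\epsilon/\sqrt d,\qquad\nu=\epsilon\sigma.$$
The estimate $\widehat\nabla_t$ is the mean of $B$ independent copies of $\widehat D$, each applied to $h=h_t(\cdot;\phi)$ with a fresh $\phi$. There are two cases.

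- **If $n=\nu^{-r'}$,** use $A=8\ell_F(1+V_g)\nu n$ and $\lambda=k^2Vn^{1/p}$. The root position is $x_t+\sigma Z$, with a fresh standard Gaussian $Z$.
- **Otherwise,** no tree is needed. Use one leaf with parent position $x_t$, scale $s_k=2^{-k}$ and weight $1$, and always return it.

**Theorem 1 (upper bound).** *Suppose Assumptions 1–4 hold and $\epsilon\le c$. Then Algorithm 1 with this estimate satisfies $\mathbb E\|\nabla\Psi(\hat x)\|\le C\epsilon$. In expectation it uses at most*
$$C\epsilon^{-4}n^{2/p-1}\log^{11}(2d\Lambda/\epsilon)$$
*inner values, and at most $C\epsilon^{-4}$ Jacobians and outer gradients.*

*Proof.* Since $n\le\epsilon^{-p'}$ and $r\ge p$, we have $\epsilon^{-2}n^{2/p-1}\ge n\ge\epsilon^{-r'}$. Thus $B\ge n$, and Step 1 uses at most $B$ values. Step 3 uses at most $CBk^8$ values and $CBV/\kappa\le C\epsilon^{-2}$ Jacobians in expectation. These counts need no smoothness of $h$. Multiplying by $T$ gives the stated totals.

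It remains to verify (4). Drop the subscript $t$ from $h$ and $H$. Markov's inequality gives
$$\varpi:=\mathbb P(\ell_FL_\phi>\Gamma)\le2^{-\theta k/2}.$$
In the first case, $s_0=4A/\lambda\le C\nu n^{1/p'}\le C\sigma$. Hence, for large $C_0$, both cases satisfy
$$\Gamma s_kd\le\min\{V,\epsilon\},\qquad\varpi\le1/n,\qquad B(\varpi+2^{-k})\le\epsilon.$$
Let $\tilde h=h\,\mathbf 1\{\ell_FL_\phi\le\Gamma\}$, which is $\Gamma$-smooth. Except with probability $\epsilon$, the batch agrees with the one computed from $\tilde h$ and the exact sets $\mathcal A$. For that batch, (12) shows that sampling the Jacobians adds an expected error of at most $\sqrt{8\kappa V/B}\le C\epsilon$. For a single leaf, the same bound follows directly from (8).

In the second case $D=\nabla h(x_t+s_kZ)$. Its bias is at most $Cs_k\sqrt d\le C\epsilon$. By (3), the expected deviation of its batch mean is at most $CB^{-1/p'}\le C\epsilon$. This proves (4).

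In the first case, build $u$ from $\tilde h$. By Lemma 6, the batch mean of $D$ is within $C\epsilon$ of $\mathbb E\nabla u(x_t+\sigma Z)$ in expectation. We now bound the bias of this vector.

The condition on $g_t$ gives $|H(y)|\le\ell_F(1+\ell_G\|y-x_t\|)$. By Hölder's inequality and $\varpi\le\nu^{r'}$,
$$|\mathbb E\tilde h(y)-H(y)|\le\ell_FV_g\varpi^{1/r'}+\varpi|H(y)|\le C\nu(1+\|y-x_t\|).$$
We have $\nu n\ge1$, and $(\nu n)^{1-r}=\nu$ when $r<\infty$. Therefore
$$\begin{aligned}\mathbb E(|\tilde h(y)|-A/2)_+&\le\mathbb E(|h(y)-H(y)|-A/4)_++(|H(y)|-A/4)_+\\&\le C\nu+\ell_F(\ell_G\|y-x_t\|-1)_+.\end{aligned}$$
When $r=\infty$, the first term on the right of the first line vanishes.

Put $\Xi=\sigma Z+W$. Its covariance is a multiple of $I_d$ not exceeding $C\sigma^2I_d$. So $\ell_G\mathbb E\|\Xi\|\le1/2$ for small $\epsilon$, and
$$(\ell_G\|\Xi\|-1)_+\le\ell_G^2(\|\Xi\|-\mathbb E\|\Xi\|)^2.$$
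By Lemma 2(c), the right side has $L^2$ norm at most $C\sigma^2\le C\nu$. Also $k^2A(V/\lambda)^p\le A/n\le C\nu$. Hence Lemma 5 shows that $\mathcal E(x)=\mathbb Eu(x)-\mathbb EH(x+W)$ satisfies $\|\mathcal E(x_t+\sigma Z)\|_{L^2}\le C\nu$. By Lemma 2(b),
$$\|\mathbb E\nabla u(x_t+\sigma Z)-\mathbb E\nabla H(x_t+\Xi)\|=\frac{\|\mathbb E[Z\,\mathcal E(x_t+\sigma Z)]\|}\sigma\le\frac{C\nu}\sigma=C\epsilon.$$
Finally, $\|\mathbb E\nabla H(x_t+\Xi)-\nabla H(x_t)\|\le\ell_FL_G\,\mathbb E\|\Xi\|\le C\epsilon$. This proves (4), and Lemma 1 applies. □

Since $n^{2/p-1}\le(\sqrt d/\epsilon^2)^{r'}$, rescaling $\epsilon$ gives the bound $\tilde{\mathcal O}(d^{r'/2}\epsilon^{-4-2r'})$ uniformly over $p\in[1,2]$. Even when $r=p$, as in [9], the number of Jacobians drops from the $\epsilon^{-2-p'}$ of NSCG-M to $\epsilon^{-4}$.

## 5 Lower bound

The hard instance is a chain of hidden directions. A query has a component of only about $d^{-1/2}$ along an undiscovered direction. It therefore suffices to mask a thin slab, which adds little noise to the values.

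Fix three $C^\infty$ functions on $\mathbb R$:

- $a$ is nondecreasing, equals $0$ exactly on $(-\infty,1/2]$, and equals $1$ exactly on $[1,\infty)$.
- $b$ is nondecreasing with values in $[0,4]$, equals $2+t$ on $[-1,1]$, and has $b'=0$ outside $[-2,2]$.
- $\psi$ equals $t$ on $[-1,1]$ and vanishes outside $(-2,2)$. Write $\psi_\gamma(t)=\gamma\psi(t/\gamma)$.

Let $v_1,\dots,v_T\in\mathbb R^d$ be orthonormal. For $y\in\mathbb R^d$, put $z_0=1$ and $z_i=\langle v_i,y\rangle$. Let $d_i$ be the distance from $y$ to $\operatorname{span}(v_1,\dots,v_{i-1})$. A sample $\phi$ consists of $T$ independent Bernoulli($\rho$) bits. For $0<\beta\le\gamma\le1/8$, define
$$\Theta_i=a(z_{i-1})\Big[1-a\Big(\sum_{j\ge i}a(2z_j)^2\Big)\Big],$$
$$\Upsilon(y;\phi)=\sum_{i=1}^T\Big[-a(z_{i-1})b(z_i)+\Theta_i\,a(d_i)\psi_\gamma(z_i)+\Big(1-\frac{\phi_i}\rho\Big)\Theta_i\,(1-a(d_i))\psi_\beta(z_i)\Big].$$
We call the three sums the *chain*, the *flattening term* and the *noise*. The noise has mean zero.

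Let $R=C_1\sqrt T$ and $\Pi(x)=(1-a(\|x\|/(2R)))x$. Let $P$ be the function with $P(0)=0$ whose gradient is half the projection onto the ball of radius $R$. Set
$$\Phi(x;\phi)=P(x)+\Upsilon(\Pi(x);\phi),\qquad\Phi(x)=\mathbb E\Phi(x;\phi).$$

**Lemma 8.** *For suitable absolute constants $\gamma$ and $C_1$, the following hold.*

*(a) $\Phi(0)-\inf\Phi\le CT$, $\|\nabla\Phi\|\le C\sqrt T$, and $\nabla\Phi$ is $C$-Lipschitz.*

*(b) The value noise is at most $C\beta\rho^{-1/r'}$ in $L^r$, and the gradient noise is at most $C\rho^{-1/p'}$ in $L^p$. Each $\nabla\Phi(\cdot;\phi)$ is $C/(\beta\rho)$-Lipschitz.*

*(c) If $\langle v_T,\Pi(x)\rangle<1$, then $\|\nabla\Phi(x)\|\ge1/16$.*

*Proof.* If $\Theta_i\ne0$, then $z_{i-1}>1/2$ and $z_j<1/2$ for all $j\ge i$. So at most one $\Theta_i$ is nonzero at any point, and the others vanish there with all their derivatives.

The sum $S=\sum_{j\ge i}a(2z_j)^2$ satisfies $\|\nabla S\|\le C\sqrt S$ and $\|\nabla^2S\|\le C$. Thus $\Theta_i$ has bounded first and second derivatives, and so does $a(d_i)$. The chain has size at most $4T$ and gradient at most $C\sqrt T$. Its Hessian is tridiagonal in the $z_i$, with bounded entries. Also $\|\nabla\Pi\|\le C$, $\|\nabla^2\Pi\|\le C/R$ and $\|1-\phi_i/\rho\|_{L^s}\le2\rho^{-1/s'}$. These facts give (a) and (b).

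For (c), if $\|x\|>R$, then $\|\nabla\Phi(x)\|\ge R/2-C\sqrt T\ge1$ for large $C_1$. Otherwise $y=x$. Take the first $i\ge1$ with $z_i<1$. The derivative of $P$ plus the chain along $v_i$ is at most $z_i/2-b'(z_i)\le-1/2$.

For some index $m$, the gradient of the flattening term is $\Theta_ma(d_m)\psi'(z_m/\gamma)v_m$ plus a vector of norm at most $C\gamma$. Choose $\gamma$ so that this norm is at most $1/16$. The direction $v_i$ then proves (c), unless $\Theta_i\ne0$, $d_i>1/2$ and $|z_i|<2\gamma$.

In that remaining case, the component $x_\perp$ of $x$ orthogonal to $v_1,\dots,v_i$ has norm at least $1/4$. The chain has zero derivative along it, because $z_j<1/2$ for all $j\ge i$. So the derivative of $\Phi$ along $x_\perp/\|x_\perp\|$ is at least $1/8-1/16$. □

Call $x$ *$i$-blind* if $y=\Pi(x)$ satisfies $|z_j|\le\beta d_i/2$ for all $j\ge i$.

**Lemma 9.** *Suppose $\beta R\le\gamma/2$, $x$ is $i$-blind, and $\phi_i=0$. Then $\Phi(x;\phi)$ and $\nabla\Phi(x;\phi)$ are given by a formula involving only $x$, $v_1,\dots,v_{i-1}$ and $\phi_1,\dots,\phi_{i-1}$.*

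*Proof.* Since $\|y\|\le2R$, we have $|z_j|<\gamma$ for all $j\ge i$ in a neighborhood of $y$. There the summands of index above $i$ vanish. Those of index below $i$ involve the later directions only through $a(2z_j)=0$.

In summand $i$, we have $\Theta_i=a(z_{i-1})$ and $\psi_\gamma(z_i)=z_i$. After shrinking the neighborhood, also $\psi_\beta(z_i)=z_i$ wherever $a(d_i)\ne1$. The summand therefore equals
$$a(z_{i-1})\big[-(2+z_i)+a(d_i)z_i+(1-a(d_i))z_i\big]=-2a(z_{i-1}).\qquad\square$$

**Theorem 2 (lower bound).** *Let $\epsilon\le c/2$, $d/\log d\ge C\epsilon^{-2}$ and $\Lambda\ge C\sqrt d\,n$. Suppose a randomized algorithm finds an $\epsilon$-stationary point on every instance satisfying Assumptions 1–4. Then on some such instance its expected number of inner queries is at least*
$$c\,\epsilon^{-2}\min\left\{\Big(\frac{\sqrt{d/\log d}}{\epsilon^2}\Big)^{r'},\ \Big(\frac c\epsilon\Big)^{p'}\right\}.$$

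*Proof.* Take $q=1$, $f(y;\xi)=\ell_Fy$ and $\eta=128\epsilon/\ell_F$. Set
$$g(x;\phi)=\frac{\eta^2}\mu\Phi\Big(\frac{\mu x}\eta;\phi\Big),\qquad T=\lfloor c_1\epsilon^{-2}\rfloor,$$
$$\beta=C_2\sqrt{\frac{\log d}d},\qquad\frac1\rho=\min\Big\{\Big(\frac{c_1}{\epsilon^2\beta}\Big)^{r'},\Big(\frac{c_1}\epsilon\Big)^{p'}\Big\}.$$
Choose the constant $\mu$ small, and then $c_1$ small. By Lemma 8(a) and (b), Assumptions 1–4 hold, with $L_\phi\le C\sqrt d\,n$. The hypotheses also ensure $\beta R\le\gamma/2$, $T\le d/2$ and $\rho\le1/8$. We work in the coordinates of $\Phi$.

Draw $v_1,\dots,v_T$ uniformly at random, and put $Q=\lfloor T/(8\rho)\rfloor$. We simulate the first $Q$ inner queries while maintaining a level $i$, initially $1$. On a query $(x,\phi)$, inspect $\phi_i$ and increase $i$ as long as the inspected bit is $1$. Abort if $i$ reaches $T+1$. Otherwise answer by the formula of Lemma 9.

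Each inspected bit is either independent of the past or already known to be $0$. There are at most $Q+T$ inspections. By Markov's inequality, the simulation aborts with probability at most $\rho(Q+T)/T\le1/4$.

Now condition on all bits and on the seed of the algorithm. The event that a given query is answered at level $i$ is determined by $v_1,\dots,v_{i-1}$, and so is the query point on that event. Given these vectors, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound gives
$$\mathbb P(|z_j|>\beta d_i/2)\le2e^{-d\beta^2/16}.$$
The same holds for the output. Since $Q$ and $T$ are at most polynomial in $d$, a large constant $C_2$ makes all queries and the output blind at their levels with probability at least $3/4$.

So with probability at least $1/2$, the simulation agrees with the real run, and any output produced within $Q$ queries satisfies Lemma 8(c). If the algorithm makes at most $Q/4$ queries in expectation on every instance, it exceeds $Q$ with probability at most $1/4$. Then
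$$\mathbb E\|\nabla\Psi(\hat x)\|\ge\frac14\cdot\frac{\ell_F\eta}{16}=2\epsilon.$$
This also holds for some fixed $v_1,\dots,v_T$, a contradiction. Finally, $Q/4$ is at least the stated bound. □

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\Lambda$ be at most polynomial in $d$.*

*(a) For $p=1$ and fixed $\epsilon$, the optimal number of queries is $\tilde\Theta(d^{r'/2})$.*

*(b) For fixed $p>1$, let $d_*=\epsilon^{4-2p'/r'}$. The optimal number of queries is $\tilde\Theta(\epsilon^{-2-p'})$ when $d\ge d_*$. When $d\le d_*$, it is at most*
$$\tilde{\mathcal O}\Big(\epsilon^{-2-p'}\,(d/d_*)^{\frac{r'(2-p)}{2p}}\Big).$$

*Proof.* For $p=1$, we have $n=(\sqrt d/\epsilon^2)^{r'}$. For $p>1$, we have $n=\epsilon^{-p'}\min\{1,d/d_*\}^{r'/2}$. Substitute these into Theorems 1 and 2. □

When $p'>3r'$ and $\epsilon$ is small, $d_*$ lies in the range of dimensions covered by Theorem 2. For example, take bounded values and $p=1.1$. Then NSCG-M needs $\mathcal O(\epsilon^{-13})$ queries, and $d_*=\epsilon^{-18}$. In dimension $d=\epsilon^{-4}$, Theorem 1 needs only $\tilde{\mathcal O}(\epsilon^{-80/11})$.

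The lower bound needs a polynomially large $\Lambda$. Some such condition is unavoidable, since NSCG-S is faster than $\epsilon^{-2-p'}$ when the mean smoothness is constant.

## 6 Conclusions

Inner values can repair heavy-tailed Jacobians. They allow clipping to be carried out so that its error is a small change of the objective, and smoothing then removes the effect of that change on the gradient. This gives polynomial complexity with only a first moment of the Jacobian, the optimal power of the dimension in that case, and a sharp critical dimension for $p'>3r'$. The optimal power of $\epsilon$ below the critical dimension remains open. We have counted oracle queries only and have not optimized the logarithmic factors.

## References

[1] E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 1984.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

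[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.

[6] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[7] T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali and O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394, 2026.

[8] A. Fradin, A. Sadiev, L. Condat and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

[9] C. Han, X. Wang, P. Xu and J. Zhang. Non-convex stochastic compositional optimization under heavy-tailed noise. Preprint, January 2026.

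[10] F. Hübler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

[11] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

[12] C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

[13] H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series*, 1951.

[14] J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

[15] Z. Liu and L. Luo. Zeroth-order nonconvex nonsmooth optimization with heavy-tailed noise. arXiv:2605.24513, 2026.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

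[17] S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

[18] H. J. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.

[19] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

[20] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.
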